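# The Price of Online Anomaly Detection in Surveillance Videos: A Sharp Square Law for Frame-Level AuROC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Video anomaly detectors are ranked by frame-level AuROC whether or not they use future frames. We determine how much those frames are worth when nominal and anomalous periods follow a two-state hidden Markov model with nonnegatively correlated labels. Let $L_{\rm ss}$, $L_{\rm on}$ and $L_{\rm off}$ be the least values of $1-\mathrm{AuROC}$ for single-shot, online and offline detection. We prove that
$$L_{\rm on}^2/L_{\rm ss}\;\le\;L_{\rm off}\;\le\;44\,L_{\rm on}^2/L_{\rm ss},$$
whatever the frame distributions and switching rates. The lower bound is sharp at every level of performance. We also find the loss for every finite look-ahead up to universal constants, and the exact asymptotics for long events. When periods last about $T$ frames, the online loss has order $1/T$ and the offline loss has order $1/T^2$, although the corresponding error probabilities are known to differ only by a factor of order $\log T$. A two-pass version of the MONAD statistic of Doshi and Yilmaz attains both orders without Markov or independence assumptions.

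**Keywords:** video surveillance; anomaly detection; online detection; ROC analysis; hidden Markov model; CUSUM

## 1. Introduction

Surveillance cameras record far more video than operators can watch, so the first screening for accidents and crimes is increasingly left to algorithms. Such an algorithm gives each frame an anomaly score. It is usually judged by the frame-level area under the receiver operating characteristic curve (AuROC).

A deployed system has to score frames as they arrive, whereas a benchmark supplies whole videos in advance. Doshi and Yilmaz [1] point out that several leading methods depend on this convenience. Their detector, MONAD, accumulates nearest neighbor evidence in a CUSUM statistic. They compare it with a single-shot version that uses only the current evidence, and with methods that use future frames. On ShanghaiTech they report an AuROC of 70.9% against 72.8% for [2], and note that their own figure was obtained online.

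This comparison raises a question that, as far as we know, has not been studied: *how much AuroC does a detector have to give up in order to be online?* We show that the answer is governed by the other comparison in [1], between single-shot and sequential detection. Past frames reduce $1-\mathrm{AuroC}$ by some factor. Future frames reduce it by the same factor again, up to a universal constant, and never by more.

Our contributions are the following.

- We prove this law in a sharp, nonasymptotic form for two-state hidden Markov models with general frame distributions.
- We determine the loss at every look-ahead up to universal constants. This gives the number of future frames needed to match the offline order, up to an additive constant.
- We compute the exact leading terms of the online and offline losses for long events.
- We give a two-pass CUSUM score that attains the optimal orders using the MONAD evidence, without a likelihood model.

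Section 2 reviews earlier work, Section 3 states the results, Section 4 gives examples and Section 5 concludes. The theorems are proved in the appendices.

## 2. Related Work

Future frames commonly enter video anomaly detection through post-processing. The method of [2] rescales the scores of each test video by their extreme values, and [3] smooths scores over time. The metric itself has also received attention. In [4] a latency-aware alternative is proposed, while [5, 6] separate the effects of ranking within and across videos. These works do not bound the gap between the best online and offline scores.

In estimation theory this gap is the difference between filtering and smoothing. The two are compared for a noisy telegraph signal in [7], and [8] relates their mean squared errors in white Gaussian noise. The results closest to ours concern hidden chains that switch at a small rate $\varepsilon$. Under regularity conditions, the optimal filter has error probability of order $\varepsilon\log(1/\varepsilon)$ [9], and the smoother has error probability $O(\varepsilon)$ [10]. Each of these describes one operating point and does not determine the area under the curve.

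For a single testing problem, the optimal AuROC is well understood. It is expressed through two independent likelihood ratios in [11, Proposition 5]. Barrett, Abbey and Clarkson [12] express it as an integral of complex moments of the likelihood ratio. Their formula is our starting point, and we rederive it in Lemma 1. Bounds in terms of the Bhattacharyya coefficient appear in [12, 13, 14]. The upper and lower bounds of that type differ by a square, which is the size of the effect studied here.

Our score combines two established devices, a CUSUM chart with an upper boundary [15] and the addition of forward and backward filters [16]. The contribution is its AuROC guarantee. None of our proofs uses the false alarm bound of [1].

## 3. Proposed Analysis and Method

### 3.1. Motivation

AuROC counts misordered pairs of an anomalous frame and a nominal frame. Suppose that events last about $T$ frames. An online detector cannot reliably tell the first frames of an event from ordinary nominal frames. These make up a fraction $1/T$ of the anomalous frames, and each is outranked by a constant fraction of the nominal ones.

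An offline detector cannot classify these frames reliably either. However, it knows that an event is nearby and can give them an intermediate score. They are then outranked by only a fraction $1/T$ of the nominal frames. This heuristic suggests that the loss is squared. The results below prove such a law without assuming that events are long.

### 3.2. Video Model

Let $Y_t\in\{0,1\}$, $t\in\mathbb Z$, indicate whether frame $t$ is anomalous. The labels form a stationary Markov chain with
$$\Pr(Y_{t+1}=1\mid Y_t=0)=a>0,\qquad \Pr(Y_{t+1}=0\mid Y_t=1)=b>0,\qquad \varepsilon=a+b\le1.$$
The last condition says that consecutive labels are nonnegatively correlated.

Given the labels, the observations $X_t$ are independent, and $X_t$ has law $F_{Y_t}$ with density $f_{Y_t}$. They take values in any standard Borel space, so they may be images, sets of object features or scalar evidence. We assume only that
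$$\rho=\int\sqrt{f_0f_1}\in(0,1).$$

For a score $Z$ of frame $0$, let $Z^0$ and $Z^1$ be independent, with the laws of $Z$ given $Y_0=0$ and $Y_0=1$. The *loss* of $Z$ is
$$L(Z)=1-\mathrm{AuROC}=\Pr(Z^1<Z^0)+\tfrac12\Pr(Z^1=Z^0).$$
We compare the following optimal losses.

- The **single-shot** loss $L_{\rm ss}$ is the least loss of a function of $X_0$.
- The loss $L_\ell$ with **look-ahead** $\ell$ is the least loss of a function of $(X_t)_{t\le\ell}$.
- The **online** and **offline** losses are $L_{\rm on}=L_0$ and $L_{\rm off}=L_\infty$.

We write $D_n$ for the least loss when the two classes have the product laws $F_0^n$ and $F_1^n$. Thus $D_1=L_{\rm ss}$. Finally, let
$$\theta=\frac{\varepsilon}{\varepsilon+1-\rho^4}.$$
This number is small when evidence accumulates much faster than labels change.

### 3.3. Online versus Offline Detection

**Theorem 1.** *Every model of Section 3.2 satisfies*
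$$\frac\theta2\;\le\;\frac{L_{\rm on}}{L_{\rm ss}}\;\le\;\frac{L_{\rm off}}{L_{\rm on}}\;\le\;22\,\theta. \tag{1}$$
*In particular,*
$$\frac{L_{\rm on}^2}{L_{\rm ss}}\;\le\;L_{\rm off}\;\le\;44\,\frac{L_{\rm on}^2}{L_{\rm ss}}. \tag{2}$$
*For any $0<y<x<1/2$, there is a sequence of models with $L_{\rm ss}=x$, $L_{\rm on}\to y$ and $L_{\rm off}\to y^2/x$.*

*Proof.* See Appendix A.

No model parameter appears in (2). Its first inequality says that the online loss is at most the geometric mean of the other two losses. For example, if the best single-shot and online AuROC values are 80% and 90%, then no use of future frames can exceed 95%. This limit is approached by suitable models.

### 3.4. Look-Ahead Selection

Many systems can hold back a score for a few frames. The next result determines what this delay buys.

**Theorem 2.** *For every model of Section 3.2 and every integer $\ell\ge0$,*
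$$\frac16\;\le\;\frac{L_\ell}{\theta^2L_{\rm ss}+\theta D_{\ell+1}}\;\le\;506. \tag{3}$$
*Fix $F_0,F_1$ such that $f_1/f_0$ is not almost everywhere constant on $\{f_0f_1>0\}$, and let $\varepsilon\to0$. Then $L_\ell=O(L_{\rm off})$ if and only if $\ell\ge\ell^*-O(1)$, where*
$$\ell^*=\frac{\log(1/\varepsilon)-\frac12\log\log(1/\varepsilon)}{2\log(1/\rho)}. \tag{4}$$

*Proof.* See Appendix B.

Hence a delay that is logarithmic in the event length is necessary and sufficient for the offline order.

### 3.5. Long Events

For real $\lambda$, put $z=\frac12+i\lambda$, with the convention $0^z=0$. Define
$$\psi(\lambda)=\int f_1^{z}f_0^{\bar z},\qquad \langle g\rangle=\frac1{2\pi}\int_{-\infty}^{\infty}\frac{g(\lambda)}{\lambda^2+1/4}\,d\lambda .$$
The bracket is an expectation under a Cauchy law, and $\langle e^{i\lambda x}\rangle=e^{-|x|/2}$. Let
$$R_0=\sum_{n\ge0}\prod_{t=1}^n\frac{f_1(X_t)}{f_0(X_t)},\qquad X_t\text{ i.i.d. with law }F_0,$$
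and define $R_1$ by exchanging the indices $0$ and $1$. Since $E\sqrt{R_y}\le1/(1-\rho)$, the functions $U_y(\lambda)=|ER_y^z|^2$ are bounded.

**Theorem 3.** *Fix $F_0,F_1$ and let $a,b\to0$ in any manner. Then*
$$L_{\rm on}\sim\tfrac12\big\langle|\psi|^2(bU_0+aU_1)\big\rangle, \tag{5}$$
$$L_{\rm off}\sim\tfrac12\big\langle|\psi|^2(b^2U_0^2+4ab\,U_0U_1+a^2U_1^2)\big\rangle. \tag{6}$$
*Moreover, $L_\ell\sim L_{\rm off}$ whenever $\rho^{2\ell}=o(\varepsilon)$.*

*Proof.* See Appendix C.

No moment, absolute continuity or nonlattice condition is needed. Section 4.1 evaluates the constants for weak Gaussian evidence.

### 3.6. Two-Pass Anomaly Detection

The optimal scores require the anomalous distribution, which is rarely known. We therefore start from scalar evidence $\delta_t$. An example is the MONAD evidence $\delta_t=(\max_i d_t^i)^m-d_\alpha^m$, where $d_t^i$ is the nearest neighbor distance of object $i$, $d_\alpha$ is a training percentile and $m$ is the feature dimension [1]. Write $[x]_h=\min\{h,\max\{0,x\}\}$.

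**Forward pass:** Update $s_t=[s_{t-1}+\delta_t]_h$. On a two-sided stream, we start from $0$ at time $t_0$ and take the monotone limit as $t_0\to-\infty$.

**Backward pass:** Set $\bar s_{t,\ell}=h/2$, and compute $\bar s_{t,k-1}=[\bar s_{t,k}+\delta_{t+k}]_h$ for $k=\ell,\dots,1$.

The score is $Z_t=s_t+\bar s_{t,0}$. For $\ell=0$ it is online.

We now drop the model of Section 3.2. Let $(Y_t,\delta_t)$ be any stationary process in which runs of equal labels are finite. Put $\pi_y=\Pr(Y_0=y)>0$ and $J_t=\{Y_t\ne Y_{t+1}\}$. Assume the following for some $\varepsilon,r\in(0,1)$, $\omega>0$ and $K\ge1$.

- **(P) Persistence.** We have $\Pr(J_t)\le\varepsilon$, and $\Pr(J_s\cap J_t)\le\varepsilon^2(t-s)$ for $s<t$.
- **(E) Evidence.** Whenever all labels in a finite interval $I$ equal $y$,
$$E\Big[\exp\Big((1-2y)\,\omega\sum_{t\in I}\delta_t\Big)\,\Big|\,(Y_t)_{t\in\mathbb Z}\Big]\le Kr^{|I|}.$$

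Condition (P) holds for the Markov labels above. It also holds for any stationary labels whose runs last at least $1/\varepsilon$ frames. Condition (E) allows dependent frames and different types of anomaly. In the model of Section 3.2, it holds with $K=1$ and small $\omega$ for any bounded function of $X_t$ with negative nominal mean and positive anomalous mean.

**Theorem 4.** *Under (P) and (E), the score with $h=\omega^{-1}\log(1/\varepsilon)$ satisfies*
$$L(Z_0)\le\frac{4K^2}{\pi_0\pi_1(1-r)^8}\,\big(\varepsilon+\sqrt\varepsilon\,r^\ell\big)^2. \tag{7}$$

*Proof.* See Appendix D.

The loss is $O(\varepsilon)$ online, and $O(\varepsilon^2)$ once $r^{2\ell}\le\varepsilon$. By Theorem 1 with $a=b$, neither order can be improved, even by a detector that knows the distributions.

If $F_0$ and $F_1$ are mutually absolutely continuous, the log-likelihood ratio satisfies (E) with $\omega=1/2$ and $r=\rho$. For $a=b$, the bound (7) then matches (3) at every look-ahead within a factor $O(\sqrt{\ell+1})$; see (B.1).

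## 4. Examples

All comparisons in this section are analytical. We report no experiments on video data.

### 4.1. Gaussian Evidence

Let $F_y=\mathcal N(y\mu,1)$. Then $U_0=U_1=U$, and Theorem 3 gives
$$L_{\rm on}\sim c_1(\mu)(a+b),\qquad L_{\rm off}\sim c_2(\mu)(a^2+4ab+b^2),$$
where $c_j=\frac12\langle|\psi|^2U^j\rangle$. As $\mu\to0$,
$$c_1(\mu)\sim\frac{2\log2}{\mu^2},\qquad c_2(\mu)\sim\frac{2\pi^2}{3\mu^4}. \tag{8}$$

To prove this, note that $\mu^2R_0$ is distributed as a Riemann sum of mesh $\mu^2$ for $\int_0^\infty e^{W_t-t/2}dt$, where $W$ is Brownian motion. These sums converge almost surely. By Dufresne's identity [17], the integral has the law of $2/\mathcal E$, with $\mathcal E$ standard exponential.

Splitting $R_0$ into blocks of $n=\lceil\mu^{-2}\rceil$ terms gives $ER_0^{3/4}\le n^{3/4}/(1-e^{-3/32})$. Hence $(\mu^2R_0)^{1/2}$ is uniformly integrable, and $\mu^2U$ converges boundedly to $|2^z\Gamma(1-z)|^2=2\pi/\cosh\pi\lambda$.

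The function $\pi/\cosh\pi\lambda$ and its square are the Fourier transforms of $1/(2\cosh(x/2))$ and $x/(2\sinh(x/2))$. Their brackets are therefore
$$2\int_0^\infty\frac{dx}{e^x+1}=2\log2\qquad\text{and}\qquad 2\int_0^\infty\frac{x\,dx}{e^x-1}=\frac{\pi^2}3 .$$
Since $|\psi|\to1$, (8) follows.

With $a=b$, the ratio $L_{\rm ss}L_{\rm off}/L_{\rm on}^2$ tends to $\pi^2/(8\log^22)\approx2.57$ in this iterated limit. The best upper constant in (2) thus lies between this value and $44$.

### 4.2. Comparison with Existing Results

Table 1 compares the two performance measures for fixed regular frame distributions and $a=b\to0$.

| Measure | Single-shot | Online | Offline |
|---|---|---|---|
| Error probability [9, 10] | $1$ | $\varepsilon\log(1/\varepsilon)$ | $\varepsilon$ |
| $1-\mathrm{AuROC}$ (Theorem 1) | $1$ | $\varepsilon$ | $\varepsilon^2$ |

*Table 1: Orders of the optimal losses.*

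A binary score cannot collect the offline gain. Given either value of $Y_0$, each of the two configurations with $Y_{-1}\ne Y_1$ has probability $a(1-a)$. In these configurations only $X_0$ carries information about $Y_0$. The false positive and miss rates therefore sum to at least $2a(1-a)\int\min\{f_0,f_1\}$, and the loss of a binary score is half that sum.

This applies to the labels that MONAD produces at a fixed threshold. They have loss at least of order $\varepsilon$, even though they use later frames to backdate the start of each event.

### 4.3. Impact of the Modeling Assumptions

**Dependent frames.** Suppose only that $(X_t,Y_t)$ is a stationary reversible Markov chain. Then the future still cannot do more than square the loss:
$$L_{\rm on}^2\le(1-L_{\rm ss})\,L_{\rm off}. \tag{9}$$
This is proved at the end of Appendix A.

**Rigid durations.** Some assumption on the labels is necessary. Let independent fair labels be held for blocks of exactly $n$ frames, with a uniformly random phase. Each of two compared frames is first in its block with probability $1/n$, so $L_{\rm on}\ge L_{\rm ss}/n^2$.

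On the other hand, the stream determines the phase almost surely, because adjacent observations are independent only across block boundaries. Hence $L_{\rm off}=D_n\le\rho^{2n}/2$, and the lower bound in (2) fails for large $n$. Theorem 4 still applies.

### 4.4. Computational Complexity

The two-pass score needs $O(\ell+1)$ operations per frame and stores $O(\ell+1)$ numbers. With a logarithmic look-ahead, this adds $O(\log(1/\varepsilon))$ scalar operations to the feature extraction and nearest neighbor search of [1].

## 5. Conclusion

For two-state hidden Markov videos, future frames reduce the AuROC loss by the same factor as past frames, up to a universal constant, and never by more. For long events, the online and offline losses consequently have different orders. Reported AuROC values should therefore be accompanied by the look-ahead used. A logarithmic look-ahead gives the offline order, and two clipped CUSUM passes attain it. We have not determined the best upper constant in (2). It would be interesting to know whether weak Gaussian evidence is the extreme case.

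## Appendix A. Proof of Theorem 1

For finite measures $P,Q$ with densities $p,q$, define
$$\mathrm{ov}(P,Q)=\int\min\{p,q\},\qquad M(P,Q)=\mathrm{ov}(P\otimes Q,\,Q\otimes P),$$
$$B(P,Q)=\int\sqrt{pq},\qquad H_{P,Q}(\lambda)=\int p^zq^{\bar z}.$$
Both $B$ and $H$ are multiplicative under products, and $|H|\le B$. Differentiating $x^z$ shows that
$$|x^z-y^z|\le2|z|\,|\sqrt x-\sqrt y|\le2|z|\sqrt{|x-y|}\qquad(x,y\ge0). \tag{A.1}$$

**Lemma 1.**

(a) *For class distributions $P,Q$, the least loss is $M(P,Q)/2$, and $M(P,Q)\ge B(P,Q)^4/2$.*

(b) *$M(P,Q)=\langle|H_{P,Q}|^2\rangle$.*

(c) *$M(P,Q)M(P',Q')\le M(P\otimes P',Q\otimes Q')\le M(P,Q)B(P',Q')^2$.*

(d) *$\sqrt M$ is subadditive in each argument.*

*Proof.* (a) The loss of a score is $\iint p(x)q(x')k(x,x')$, where $0\le k\le1$ and $k(x,x')+k(x',x)=1$. Symmetrizing shows that it is at least $M/2$, with equality for the score $p/(p+q)$. For probability densities $u,v$, Cauchy–Schwarz gives
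$$\Big(\int\sqrt{uv}\Big)^2\le\int\min\{u,v\}\int\max\{u,v\}\le2\int\min\{u,v\}.$$
Apply this to $P\otimes Q$ and $Q\otimes P$.

(b) For $u,v>0$ we have $\min\{u,v\}=\sqrt{uv}\,e^{-|\log(u/v)|/2}=\langle u^zv^{\bar z}\rangle$. Both ends vanish if $uv=0$. Put $u=p(x)q(x')$ and $v=q(x)p(x')$, and integrate.

(c) The first inequality follows from $\min\{uu',vv'\}\ge\min\{u,v\}\min\{u',v'\}$. The second follows from (b) and $|H|\le B$.

(d) Fix $Q$. Let $\beta_P(u)$ be the infimum of $\int(1-\chi)\,dP$ over tests $0\le\chi\le1$ with $\int\chi\,dQ\le u$. The least loss is the area above the Neyman–Pearson curve. By (a) and scaling, this gives $M(P,Q)=2\int_0^\infty\beta_P(u)\,du$.

Taking the maximum of two tests shows that $\beta_{P+P'}(u)\le\beta_P(tu)+\beta_{P'}((1-t)u)$ for $0<t<1$. Hence
$$M(P+P',Q)\le\frac{M(P,Q)}t+\frac{M(P',Q)}{1-t}.$$
The infimum over $t$ is $(\sqrt{M(P,Q)}+\sqrt{M(P',Q)})^2$. Symmetry of $M$ handles the second argument. ∎

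Let $G_y^\ell$ be the law of $(X_1,\dots,X_\ell)$ given $Y_0=y$, for $0\le\ell\le\infty$. Write $H_\ell=H_{G_1^\ell,G_0^\ell}$, so that $H_0=1$.

A stationary two-state chain is reversible. Given $Y_0=y$, the reversed past, the current frame and the next $\ell$ frames are therefore independent, with laws $G_y^\infty$, $F_y$ and $G_y^\ell$. Lemma 1 yields
$$2L_\ell=\big\langle|\psi|^2|H_\infty|^2|H_\ell|^2\big\rangle,\qquad 2D_n=\langle|\psi|^{2n}\rangle\ge\tfrac12\rho^{4n}. \tag{A.2}$$
In particular, $D_n$ is positive and nonincreasing.

**Lemma 2.** *For all $\ell\le\infty$, $M(G_1^\ell,G_0^\ell)\ge\theta/2$. For finite $\ell$, $M(F_1\otimes G_1^\ell,F_0\otimes G_0^\ell)\ge2D_{\ell+1}$.*

*Proof.* Run two independent label chains from $(1,0)$, and let $\tau+1$ be the first time they agree. Then $\Pr(\tau=k)=\sigma(1-\sigma)^k$ for $k\ge0$, where $\sigma=a+b-2ab$. Exchange the two coordinates at times $0,\dots,\tau$. By the strong Markov property, the result is a pair of independent chains started from $(0,1)$.

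Condition on these coupled labels. After time $\tau$, the two pairs emit observations with the same law. Over any $k$ times up to $\tau$, their observation laws are $F_1^k\otimes F_0^k$ and $F_0^k\otimes F_1^k$, after a common permutation of coordinates. These laws have overlap $2D_k$.

Overlap is jointly concave. The two quantities in the lemma are thus at least $2ED_{\min\{\tau,\ell\}}$ and $2ED_{1+\min\{\tau,\ell\}}$, respectively. This proves the second claim. For the first, (A.2) gives
$$2ED_{\min\{\tau,\ell\}}\ge\tfrac12E\rho^{4\tau}=\frac12\cdot\frac{o}{o+1-\rho^4},\qquad o=\frac\sigma{1-\sigma}.$$
Since $\varepsilon\le1$, we have $\sigma\ge\varepsilon-\varepsilon^2/2\ge\varepsilon/(1+\varepsilon)$. Hence $o\ge\varepsilon$. ∎

**Lemma 3.** *Let $N(P,Q)$ denote either $B(P,Q)$ or $\sqrt{M(F_1\otimes P,F_0\otimes Q)/(2L_{\rm ss})}$. For finite $\ell$,*
$$N(G_1^\ell,G_0^\ell)\le N(F_1^\ell,F_0^\ell)+\sqrt{22\theta}.$$

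*Proof.* In both cases $N$ is subadditive in each argument, $N\le B$, and $N(cP,c'Q)=\sqrt{cc'}\,N(P,Q)$. For the second choice of $N$, this uses Lemma 1(c) and (d).

Put $n=\lceil1/\log(1/\rho)\rceil$ and $t_j=\min\{jn,\ell\}$. Let $P_j$ and $Q_j$ be the parts of $G_1^\ell$ and $G_0^\ell$ that come from label paths with no switch up to time $t_j$. Then
$$N(P_j,Q_j)\le N(P_{j+1},Q_{j+1})+B(P_j-P_{j+1},Q_j)+B(P_{j+1},Q_j-Q_{j+1}).$$
The two differences have masses at most $nb$ and $na$. If $jn<\ell$, each first argument above has the product factor $F_1^{jn}$, and each second argument has the factor $F_0^{jn}$. The last two terms therefore sum to at most $\rho^{jn}(\sqrt{nb}+\sqrt{na})$.

Once $t_j=\ell$, we have $P_j=(1-b)^\ell F_1^\ell$ and $Q_j=(1-a)^\ell F_0^\ell$. Summing over $j$ gives
$$N(G_1^\ell,G_0^\ell)\le N(F_1^\ell,F_0^\ell)+\kappa,\qquad \kappa=\frac{\sqrt n(\sqrt a+\sqrt b)}{1-\rho^n}.$$

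Next, $n(1-\rho^4)\le4$. This is clear for $n=1$. For $n\ge2$, use $4\log(1/\rho)<4/(n-1)$ and $1-e^{-x}\le2x/(2+x)$ to get $1-\rho^4\le4/(n+1)$. Since $\rho^n\le e^{-1}$,
$$\kappa^2\le\frac{8}{(1-e^{-1})^2}\cdot\frac{\varepsilon}{1-\rho^4}\le\frac{21\,\theta}{1-\theta}.$$
If $\theta<1/22$, this is at most $22\theta$. Otherwise the lemma follows from $N(G_1^\ell,G_0^\ell)\le1$. ∎

Discarding observations cannot decrease $B$. Lemma 3 with $N=B$ therefore extends to $\ell=\infty$:
$$B(G_1^\ell,G_0^\ell)\le\rho^\ell+\sqrt{22\theta}\qquad(0\le\ell\le\infty). \tag{A.3}$$

**The inequalities.** Lemmas 1(c) and 2 give $L_{\rm on}\ge\theta L_{\rm ss}/2$. Lemma 1(c) and (A.3) give $L_{\rm off}\le22\theta L_{\rm on}$. By (A.2) and Cauchy–Schwarz,
$$(2L_{\rm on})^2=\big\langle|\psi|^2|H_\infty|^2\big\rangle^2\le\big\langle|\psi|^2\big\rangle\big\langle|\psi|^2|H_\infty|^4\big\rangle=4L_{\rm ss}L_{\rm off}.$$
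This proves (1), and (2) follows.

**Sharpness.** Let nominal frames always be blank. Let anomalous frames be blank with probability $\eta=2x$ and marked otherwise. Then $|\psi|^2=\eta$, so $L_{\rm ss}=x$. Choose $b\in(0,1)$ such that
$$\gamma:=\frac{b}{1-(1-b)\eta}=\frac yx,$$
and let $a\to0$.

Let $g_0$ and $g_1$ be the mass functions of the first positive time with a mark, given $Y_0=0$ and $Y_0=1$. A mark reveals the state, so later observations have the same law in both cases. Hence $H_\infty=\sum_kg_1(k)^zg_0(k)^{\bar z}$. Conditioning on the first exit from state $1$ gives
$$g_1(k)=e(k)+\sum_{j\ge0}b\,((1-b)\eta)^j\,g_0(k-j-1),\qquad e(k)=(1-b)^k\eta^{k-1}(1-\eta).$$
The weights in the sum add up to $\gamma$.

Since $g_0(k)\ge(1-a)g_0(k-1)$, a unit shift changes $g_0$ by at most $2a$ in $\ell^1$. Thus $\|g_1-e-\gamma g_0\|_1\to0$. Also $g_0(k)\le ka$. By (A.1) and Cauchy–Schwarz,
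$$|H_\infty-\gamma^z|\le2|z|\Big(\sum_k\sqrt{e(k)\,ka}+\|g_1-e-\gamma g_0\|_1^{1/2}\Big)\to0 .$$
Bounded convergence in (A.2) gives $L_{\rm on}\to x\gamma=y$ and $L_{\rm off}\to x\gamma^2=y^2/x$. ∎

**Proof of (9).** Let $f_y$ be the density of $X_0$ given $Y_0=y$. Let $G_{y,x}$ be the law of the future observations given $(Y_0,X_0)=(y,x)$. The reversed past is conditionally independent of the future and has the same law. For a pair $(x,x')$, set
$$u=f_1(x)f_0(x'),\quad v=f_0(x)f_1(x'),\quad P=G_{1,x}\otimes G_{0,x'},\quad Q=G_{0,x}\otimes G_{1,x'},$$
and let $w=\mathrm{ov}(uP,vQ)$. Then $2L_{\rm on}=\iint w$ and $w\le\max\{u,v\}\,\mathrm{ov}(P,Q)$. Overlap is supermultiplicative, as in Lemma 1(c). Together with Cauchy–Schwarz, this gives
$$2L_{\rm off}=\iint\mathrm{ov}(uP\otimes P,\,vQ\otimes Q)\ge\iint\frac{w^2}{\max\{u,v\}}\ge\frac{(2L_{\rm on})^2}{\iint\max\{u,v\}},$$
where $0/0=0$. The last denominator equals $2-2L_{\rm ss}$. ∎

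## Appendix B. Proof of Theorem 2

Let $M_\ell=M(F_1\otimes G_1^\ell,F_0\otimes G_0^\ell)$. Applying Lemma 1(c), Lemma 2 and (A.3) to the past gives
$$\tfrac12\theta M_\ell\le2L_\ell\le22\,\theta M_\ell .$$
Lemmas 1(c) and 2 also give
$$M_\ell\ge\max\{2D_{\ell+1},\,\theta L_{\rm ss}\}\ge\tfrac23(D_{\ell+1}+\theta L_{\rm ss}).$$
The second case of Lemma 3 and Cauchy–Schwarz give
$$M_\ell\le2\big(\sqrt{D_{\ell+1}}+\sqrt{22\theta L_{\rm ss}}\big)^2\le46\,(D_{\ell+1}+\theta L_{\rm ss}).$$
Together these prove (3).

For the second statement, constants may depend on $F_0,F_1$. We claim that
$$D_n\asymp\rho^{2n}/\sqrt n\qquad(n\ge1). \tag{B.1}$$
The function $\psi/\rho$ is the characteristic function of $\log(f_1/f_0)$ under the probability density $\sqrt{f_0f_1}/\rho$. This variable has exponential moments of orders $\pm1/2$ and is nondegenerate. Its variance $v$ therefore lies in $(0,\infty)$, and $|\psi/\rho|^2\ge1-v\lambda^2$. Integrating over $\lambda^2\le1/(2nv)$ in (A.2) proves the lower bound in (B.1).

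Let $S_n$ be a sum of $n$ independent symmetrized copies of the variable. Then $2D_n=\rho^{2n}Ee^{-|S_n|/2}$. For nondegenerate i.i.d. summands, the Kolmogorov–Rogozin inequality [18] gives $\sup_x\Pr(x\le S_n\le x+1)=O(n^{-1/2})$. Summing over unit intervals proves the upper bound.

Since $\theta\asymp\varepsilon$, equations (1), (3) and (B.1) yield
$$\frac{L_\ell}{L_{\rm off}}\asymp1+\frac{\rho^{2\ell}}{\varepsilon\sqrt{\ell+1}} .$$
The last term has order $1$ when $\ell=\ell^*+O(1)$. It grows by a factor of at least $\rho^{-2}$ each time $\ell$ decreases by one. It is therefore bounded exactly when $\ell\ge\ell^*-O(1)$. ∎

## Appendix C. Proof of Theorem 3

Write $g(u,v)=u^zv^{\bar z}$. We first show that, for nonnegative arguments,
$$|g(u+u',v+v')-g(u,v)-g(u',v')|\le12|z|\big(\sqrt{uv'}+\sqrt{u'v}\big). \tag{C.1}$$
The claim is trivial if either sum is zero. Otherwise, scale so that $u+u'=v+v'=1$.

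If $u,v\le1/2$, then (A.1) bounds the left side by $\sqrt{uv}+2|z|(\sqrt u+\sqrt v)\le4|z|(\sqrt u+\sqrt v)$. This suffices because $u',v'\ge1/2$. The case $u',v'\le1/2$ is symmetric. In the remaining cases, the right side is at least $3$ and the left side is at most $3$.

Now let $\varepsilon\to0$ with $\rho^{2\ell}=o(\varepsilon)$, allowing $\ell=\infty$. Fix $\lambda$ and an integer $n\ge1$. Let $A_{yy'}$ be the density of $(X_1,\dots,X_n)$ on the event $\{Y_n=y'\}$, given $Y_0=y$. If $q_y$ denotes a density of $G_y^{\ell-n}$, then $G_y^\ell$ has density $A_{y1}\otimes q_1+A_{y0}\otimes q_0$. Integrating (C.1) gives
$$\Big|H_\ell-\int g(A_{11},A_{01})-\int g(A_{10},A_{00})\Big|\le12|z|\int\sqrt{q_0q_1}\,\Big(\int\sqrt{A_{11}A_{00}}+\int\sqrt{A_{10}A_{01}}\Big). \tag{C.2}$$

Summing over the finitely many label paths shows that, in $L^1$,
$$A_{00}\to f_0^{\otimes n},\qquad \frac{A_{10}}b\to\sum_{k=0}^{n-1}f_1^{\otimes k}\otimes f_0^{\otimes(n-k)} .$$
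The same holds for $A_{11}$ and $A_{01}/a$ with the indices exchanged. The parenthesis in (C.2) thus tends to $\rho^n$. By (A.3), $\limsup\varepsilon^{-1/2}\int\sqrt{q_0q_1}$ is bounded by a constant that depends only on $\rho$.

By (A.1), the functional $\int g(u,v)$ is continuous in $L^1$. Let $R_{y,n}$ be the sum of the first $n$ terms of $R_y$. Then
$$\int g(A_{10},A_{00})=b^z\big(ER_{0,n}^z+o(1)\big),\qquad \int g(A_{11},A_{01})=a^{\bar z}\big(ER_{1,n}^{\bar z}+o(1)\big).$$
Put $\phi_y=ER_y^z$. Another use of (A.1) gives $|\phi_y-ER_{y,n}^z|\le2|z|\rho^n/(1-\rho)$. Letting first $\varepsilon\to0$ and then $n\to\infty$, we obtain
$$\varepsilon^{-1/2}\big(H_\ell-\widetilde H\big)\to0,\qquad \widetilde H=b^z\phi_0+a^{\bar z}\overline{\phi_1}.$$
By (A.3), this convergence is bounded uniformly in $\lambda$. Hence (A.2) gives
$$2L_{\rm on}=\langle|\psi|^2|\widetilde H|^2\rangle+o(\varepsilon),\qquad 2L_\ell=\langle|\psi|^2|\widetilde H|^4\rangle+o(\varepsilon^2).$$

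Put $\Lambda=bU_0+aU_1$ and $\zeta=(ab)^{i\lambda}\phi_0\phi_1$. Then
$$|\widetilde H|^2=\Lambda+2\sqrt{ab}\,\mathrm{Re}\,\zeta,$$
$$|\widetilde H|^4=\Lambda^2+2ab\,U_0U_1+4\sqrt{ab}\,\Lambda\,\mathrm{Re}\,\zeta+2ab\,\mathrm{Re}(\zeta^2).$$
Since $\log(ab)\to-\infty$, the Riemann–Lebesgue lemma applies to every term that contains $\zeta$. These terms contribute $o(\varepsilon)$ in the first line and $o(\varepsilon^2)$ in the second.

The remaining terms give the right sides of (5) and (6). They have exact orders $\varepsilon$ and $\varepsilon^2$, because $|\psi|$, $U_0$ and $U_1$ are continuous and positive at $\lambda=0$. The computation covers both $\ell=\infty$ and finite $\ell$ with $\rho^{2\ell}=o(\varepsilon)$, which proves the last assertion. ∎

## Appendix D. Proof of Theorem 4

We measure both passes from the boundary that corresponds to the true label of frame $0$.

- If $Y_0=0$, put $V_t=s_t$, $V'_k=\bar s_{0,k}$ and $\xi_t=\delta_t$.
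- If $Y_0=1$, put $V_t=h-s_t$, $V'_k=h-\bar s_{0,k}$ and $\xi_t=-\delta_t$.

In both cases, $V$ and $V'$ obey the clipped recursions with increments $\xi_t$. Let $(-u,v]$ be the run of equal labels that contains $0$, where $u\ge1$ and $v\ge0$. Write $\Pi(j,k]=\exp(\omega\sum_{j<t\le k}\xi_t)$ and $w=\min\{v,\ell\}$.

We have $e^{\omega[x]_h}\le1+e^{\omega x}$ and $e^{\omega h}=1/\varepsilon$. Iterating the first inequality gives
$$e^{\omega V_0}\le\sum_{j=0}^{u-1}\Pi(-j,0]+\varepsilon^{-1}\,\Pi(-u,0],$$
$$e^{\omega V'_0}\le\sum_{k=0}^{w-1}\Pi(0,k]+\Pi(0,w]\cdot\begin{cases}\varepsilon^{-1},&v<\ell,\\ \varepsilon^{-1/2},&v\ge\ell.\end{cases}$$

Multiply these bounds. Each resulting term is a label-measurable multiple of $\Pi(-j,k]$ for an interval inside the run, so (E) applies to it. With $c=1/(1-r)$,
$$E\big[e^{\omega(V_0+V_0')}\,\big|\,(Y_t)\big]\le K\big(c+\varepsilon^{-1}r^u\big)\big(c+\varepsilon^{-1}r^v+\varepsilon^{-1/2}r^\ell\big).$$

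The events $\{u=j\}$ and $\{v=k\}$ imply $J_{-j}$ and $J_k$. Condition (P) therefore gives $Er^u\le c\varepsilon$, $Er^v\le c\varepsilon$ and
$$Er^{u+v}\le\varepsilon^2\sum_{j\ge1,\,k\ge0}(j+k)\,r^{j+k}\le\varepsilon^2\sum_{j\ge1}jr^j\sum_{k\ge0}(k+1)r^k\le c^4\varepsilon^2 .$$
Set $m_y=E[e^{\omega(V_0+V'_0)}\mid Y_0=y]$. It follows that
$$\pi_0m_0+\pi_1m_1\le K\big(3c^2+c^4+2c\,\varepsilon^{-1/2}r^\ell\big)\le4Kc^4\big(1+\varepsilon^{-1/2}r^\ell\big).$$

The sum $V_0+V'_0$ equals the score on a nominal frame, and $2h$ minus the score on an anomalous frame. By Markov's inequality and the independence of $Z^0$ and $Z^1$,
$$L(Z_0)\le\Pr\big(Z^0+(2h-Z^1)\ge2h\big)\le\varepsilon^2m_0m_1\le\varepsilon^2\,\frac{(\pi_0m_0+\pi_1m_1)^2}{4\pi_0\pi_1}.$$
Substituting the previous bound proves (7). ∎
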